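\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.13in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{\mathrm{op}}
\newcommand{\coh}{\mathrm{coh}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\SO}{SO}
\title{Can Fast Sketches Achieve Exact Gaussian Accuracy in Randomized SVD? A Criterion and a Construction}
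\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gaussian sketches minimize the worst-case mean error of the randomized SVD, but a dense sketch of width $\ell$ in dimension $n$ costs order $n\ell$ operations per vector. The usual fast sketches approach the Gaussian mean on typical inputs, yet their worst-case mean error is infinite. We show that speed need not cost any mean accuracy. We construct a random orthogonal matrix that can be applied in $O(n\log^6n)$ operations and whose first $\ell$ columns have exactly the Gaussian mean squared error, for every input and every $\ell$. It is therefore minimax optimal for every target rank and every oversampling $p\ge2$. Any fixed number of moments can be matched at the same order of cost. With more logarithmic factors, the law of the spectral-norm error is matched to inverse polynomial precision. The exact law is a small reweighting of a directly samplable one, whose mean error is within a factor $1\pm\varepsilon$ of the Gaussian mean at cost $O(n\log^5n\log(n/\varepsilon))$. We also characterize the sketches that have the Gaussian mean on every input: a randomly chosen principal angle to each fixed subspace must have its Gaussian law. For $\ell\le n/2$, this forces rotation invariance if and only if $\ell\le2$.

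\medskip\noindent
\textbf{Keywords:} randomized SVD, fast sketching, minimax optimality, principal angles, Haar measure, Fourier decay.
\end{abstract}

\section{Introduction}

Users of the randomized SVD often replace the Gaussian test matrix by a fast transform and keep the oversampling small. Experiments support this practice. Halko, Martinsson, and Tropp saw no loss from a subsampled Fourier transform \cite[Section~7.4]{hmt}. Epperly and Webber found six sketch laws hard to tell apart from width $20$ onward \cite[Section~3.2]{ew}. The sharp error formulas, however, concern rotation-invariant sketches, which are dense.

Let $A$ be a real matrix with $n$ columns, and let $\cS\subset\R^n$ be a random subspace of dimension $\ell$. Write $P_{A\cS}$ for the orthogonal projector onto $A\cS$. The residual and the relative error are
\[
 E_{\cS}\coloneqq(I-P_{A\cS})A,\qquad
 \mathcal R_k(A,\cS)\coloneqq\frac{\|E_{\cS}\|_F^2}{\sum_{i>k}\sigma_i(A)^2}.
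\]
Let $\cS_G$ be the range of an $n\times\ell$ standard Gaussian matrix. For $\ell=k+p<n$ with $p\ge2$, Epperly and Webber \cite[Theorems~3.2--3.3]{ew} proved that
\begin{equation}\label{eq:minimax}
 \sup_A\E\,\mathcal R_k(A,\cS_G)=\frac{n-\ell}{n-k}\Bigl(1+\frac{k}{p-1}\Bigr),
\end{equation}
and that no sketch law has a smaller supremum. For subsampled Hadamard and cosine transforms with random signs, the supremum is infinite, as it is for every law with an atom \cite[Appendix~A]{yang}.

Yang \cite{yang} explained why experiments seldom reveal this gap. At fixed $k$ and $p$, the mean error of a sketch approaches the Gaussian mean in $L^1$ over Haar right singular bases, uniformly over spectra, precisely when $\|\E P_{\cS}\|_{\op}\to0$. The same paper shows that this condition gives no guarantee for a prescribed input. Two questions remain. Which sketch laws have the Gaussian mean on \emph{every} input? Can any of them be fast?

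\subsection{Exact mean error matching in nearly linear time}

Call a sketch law \emph{exact} if $\E\|E_{\cS}\|_F^2=\E\|E_{\cS_G}\|_F^2$ for every $A$. Our main result gives exact sketches whose cost is nearly linear in $n$ and independent of the width. Costs count arithmetic operations on real numbers.

\begin{theorem}\label{thm:fast}
There is an absolute constant $C$ with the following property. For all $n\ge2$ and $r\ge1$ there is a random matrix $U\in\SO(n)$ such that $U$ and $U^T$ can always be applied to a vector in
\[
 (2r)^C\,n\log^6n
\]
operations, and such that for every $1\le\ell<n$ and every input $A$, the span $\cS$ of the first $\ell$ columns of $U$ satisfies the following.

\smallskip\noindent
\textup{(i) Mean error.} $\E P_{A\cS}=\E P_{A\cS_G}$. In particular, the sketch is exact and attains the minimax value \eqref{eq:minimax}.

\smallskip\noindent
\textup{(ii) Higher moments.} For all continuous functions $\varphi_1,\ldots,\varphi_r$,
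\[
 \E\prod_{j=1}^r\tr\varphi_j(E_{\cS}^TE_{\cS})
 =\E\prod_{j=1}^r\tr\varphi_j(E_{\cS_G}^TE_{\cS_G}).
\]
In particular, the first $r$ moments of $\|E_{\cS}\|_F^2$ equal those of $\|E_{\cS_G}\|_F^2$.

\smallskip\noindent
\textup{(iii) Spectral-norm error.} If $0<\delta\le1/2$ and $r\ge C\log^2(n/\delta)$, then for all $t>0$,
\[
 \Pr\{\|E_{\cS}\|_{\op}>(1+\delta)t\}\le\Pr\{\|E_{\cS_G}\|_{\op}>t\}+\delta,
\]
and the same holds with $\cS$ and $\cS_G$ interchanged.
\end{theorem}

Nothing is assumed about the singular values or the singular vectors, and no extra samples are taken. For example, part (i) covers $k=\lfloor n/2\rfloor$ and $p=2$ with an arbitrarily large spectral gap. An exact sketch must read every coordinate, as the inputs $A=e_j^T$ show. Thus the cost for fixed $r$ is optimal up to the logarithmic factor.

The law of $U$ is obtained by reweighting a simple law with a density close to one. We do not give an efficient way to evaluate that density. Omitting it leaves an algorithm whose cost depends only logarithmically on the accuracy.

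\begin{corollary}\label{cor:sample}
Let $0<\varepsilon\le1/2$ and $n\ge(2r)^C$. There is a random product of cosine transforms, sign changes, permutations, and plane rotations that can be generated and applied in $(2r)^Cn\log^5n\log(n/\varepsilon)$ operations. It uses a random seed, drawn once and then held fixed. With probability at least $1-1/n$ over the seed, the span $\cS$ of its first $\ell$ columns satisfies
\[
 (1-\varepsilon)\,\E\|E_{\cS_G}\|_F^{2j}\le\E\|E_{\cS}\|_F^{2j}\le(1+\varepsilon)\,\E\|E_{\cS_G}\|_F^{2j}
\]
simultaneously for all $A$, all $\ell$, and all $1\le j\le r$. For these seeds, Theorem~\ref{thm:fast}\textup{(iii)} holds with additive error $\delta+\varepsilon$.
\end{corollary}

\subsection{A geometric characterization of exact sketches}

A uniform subspace has $\ell(n-\ell)$ degrees of freedom, so at large widths the sketches above are far from uniform. The next theorem explains why they can still be exact.

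Let $\nu$ be the uniform law on the Grassmannian $\Gr(\ell,n)$, which is the law of $\cS_G$. We will see that $\cS$ is exact if and only if $\cS^\perp$ is, so assume $\ell\le n/2$. The polynomial functions of $P_{\cS}$ split into spaces $H_\kappa$ of harmonics, orthogonal in $L^2(\nu)$ and indexed by the partitions $\kappa=(\kappa_1\ge\kappa_2\ge\cdots)$ with at most $\ell$ parts \cite{jc}. The empty partition gives the constants.

\begin{theorem}\label{thm:criterion}
Let $1\le\ell\le n/2$. For a random $\cS\in\Gr(\ell,n)$, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The sketch is exact.
\item[\textup{(b)}] $\E\|E_{\cS}\|_F^2\le\E\|E_{\cS_G}\|_F^2$ for every input.
\item[\textup{(c)}] For every fixed $\mathcal T\in\Gr(\ell,n)$, an angle chosen uniformly from the $\ell$ principal angles between $\cS$ and $\mathcal T$ has the same law as it does for $\cS_G$.
\item[\textup{(d)}] $\E f(\cS)=0$ for all $f\in H_\kappa$ and all nonempty $\kappa$ with $\kappa_3\le1$.
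\end{enumerate}
The uniform law is the only exact law if and only if $\ell\le2$.
\end{theorem}

The mean squared cosine of the angle in (c) is $\tr(P_{\mathcal T}\,\E P_{\cS})/\ell$. So the mean projector, which governs typical inputs in \cite{yang}, records one moment of this angle. Prescribed inputs require its whole law, but they do not require the joint law of the $\ell$ angles.

\paragraph{From the criterion to the construction.}
The partitions in (d) may have two long rows and one long column, and nothing else. There are infinitely many of them, but their dimensions grow slowly: in degree $d$, the logarithm of the dimension is $O(\min\{d,n\}\log(n+d))$ for every width. We build a short random product whose Fourier coefficients on such representations decay faster than a prescribed power of the dimension. A single reweighting then removes all these coefficients at once.

\subsection{Relation to previous results}

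Analyses of fast sketches on a prescribed input usually go through subspace embeddings or injections \cite{tropp,cddr,cemt,yangSRHT}. In particular, Yang \cite{yangSRHT} proved that two signed Hadamard passes embed a $k$-dimensional subspace with $O(k/\varepsilon^2)$ samples. These results need a width that is a sufficiently large multiple of $k$, and they exclude a failure event that can dominate the mean. Following a fast embedding by a dense Gaussian matrix costs at least $\ell^2$ further operations per vector and keeps the distortion and the failure event. Approximate agreement of mean errors is known for sub-Gaussian and LESS sketches under stable-rank conditions \cite{dllm,less}. We know of no earlier fast sketch that attains \eqref{eq:minimax} at all widths.

Pillai, Smith, and Vaikuntanathan \cite{psv} show that short runs of Kac's walk imitate Haar measure for restricted classes of tests, and they deduce a fast Johnson--Lindenstrauss transform. The difficulty here is that the error depends on the action of the sketch on many vectors at once, through the inverse of a possibly ill-conditioned matrix. Even Gaussian behavior on every set of $\ell-1$ vectors does not imply exactness (Section~\ref{sec:discussion}).

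Several of our tools have precedents. Correcting an approximate design to an exact one appears in Alon and Lovett \cite{al}, and Du, Cheng, and Ma \cite[Appendix~F]{dcm} do so by reweighting for unitary designs of finite order. Lemma~\ref{lem:reweight} is a version for infinitely many representations. Bounding the invariant part of a vector by moving it along a complex orbit is the idea of Kempf and Ness \cite{kn}, with quantitative forms in \cite{bfgoww,fw}. The splitting of a vector in Lemma~\ref{lem:spread} follows Krahmer and Ward \cite{kw}. The main new estimate is the Fourier decay in Proposition~\ref{prop:decay}.

Section~\ref{sec:prelim} expresses the error through representations of $\SO(n)$. Section~\ref{sec:criterion} proves the criterion. Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:consequences} deduces Theorem~\ref{thm:fast} and Corollary~\ref{cor:sample}. Section~\ref{sec:discussion} discusses the limits of exact matching.

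\section{Geometry and preliminaries}\label{sec:prelim}

We write $\|\cdot\|_1$ for the nuclear norm, $dU$ for Haar probability on $\SO(n)$, and $u\wedge v\coloneqq uv^T-vu^T$ for real vectors $u,v$. The letter $C$ denotes absolute constants.

\subsection{The error as a function of a subspace}

Let $Q$ and $Q_\perp$ be orthonormal basis matrices for $\cS$ and $\cS^\perp$, and put $K\coloneqq A^TA$. Then
\[
 \|E_{\cS}x\|^2=\min_{s\in\cS}\,(x-s)^TK(x-s).
\]
Thus $E_{\cS}^TE_{\cS}$ depends on $A$ only through $K$, and its value at $K+tI$ decreases to its value at $K$ as $t\downarrow0$. By bounded convergence, comparisons between means of continuous functions of $E_{\cS}^TE_{\cS}$ need only be proved for $K\succ0$. In that case take $A=K^{1/2}$. Since $(A\cS)^\perp=A^{-1}\cS^\perp$,
\begin{equation}\label{eq:schur}
 E_{\cS}^TE_{\cS}=Q_\perp(Q_\perp^TK^{-1}Q_\perp)^{-1}Q_\perp^T.
\end{equation}

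\subsection{Ratios of determinants}

Let $\cC_r$ be the set of irreducible representations of $\SO(n)$ that occur in
\[
 \bigl(\Sym(\CC^n)\otimes\Lambda(\CC^n)\bigr)^{\otimes r},
\]
where $\Sym$ and $\Lambda$ are the full symmetric and exterior algebras. Let $\cA_r$ be the uniformly closed span of their matrix coefficients. It contains the constants, is closed under complex conjugation, and satisfies $\cA_r\cA_s\subset\cA_{r+s}$.

\begin{lemma}\label{lem:observables}
Let $Q$ consist of a fixed set of columns of $U\in\SO(n)$. Let $X,Y$ be complex $n\times n$ matrices with $Y+Y^*\succ0$. The following functions of $U$ belong to $\cA_2$:
\begin{enumerate}
\item[\textup{(i)}] $\det(Q^TXQ)/\det(Q^TYQ)$;
\item[\textup{(ii)}] the entries of $Q(Q^TYQ)^{-1}Q^T$;
\item[\textup{(iii)}] $\tr\varphi(Q^TXQ)$, if $X$ is real symmetric and $\varphi$ is continuous on $[\lambda_{\min}(X),\lambda_{\max}(X)]$.
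\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy--Binet, the numerator in (i) is a matrix coefficient of $\Lambda\otimes\Lambda$. After multiplying $Y$ by a small positive number, we may assume that $Z\coloneqq I-Y$ has norm less than one. Then
\[
 \det(Q^TYQ)^{-1}=\sum_{j\ge0}\tr\Sym^j(Q^TZQ)
\]
uniformly in $U$, and each term is a matrix coefficient of $\Sym\otimes\Sym$. This proves (i).

The function in (i) is a polynomial in $X$. Its derivative at $X=Y$ in a direction $B$ is $\tr[Q(Q^TYQ)^{-1}Q^TB]$, which gives (ii). Now take $Y=I-tX$ and $B=I$. The Taylor coefficients in $t$ are the functions $\tr(Q^TXQ)^j$, so these lie in $\cA_2$. The Weierstrass theorem gives (iii).
\end{proof}

\subsection{The representations that occur}\label{sec:reps}

We use standard highest weight theory \cite{gw}. Put $m\coloneqq\lfloor n/2\rfloor$ and assume $m>r$. The irreducible representations $(\pi_\lambda,\cV_\lambda)$ of $\SO(n)$ are indexed by integer vectors $\lambda_1\ge\cdots\ge\lambda_{m-1}\ge|\lambda_m|$, with $\lambda_m\ge0$ if $n$ is odd. We call $d=|\lambda|\coloneqq\sum_j|\lambda_j|$ the degree.

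Let $z_j\coloneqq(e_{2j-1}-\ii e_{2j})/\sqrt2$, with $z_m$ conjugated if $\lambda_m<0$, and let $j_c\coloneqq\#\{j:|\lambda_j|\ge c\}$. The tensor product of exterior products
\begin{equation}\label{eq:highest}
 \bigotimes_{c=1}^{\lambda_1}(z_1\wedge\cdots\wedge z_{j_c})\in\bigotimes_{c=1}^{\lambda_1}\Lambda^{j_c}(\CC^n)\subset(\CC^n)^{\otimes d}
\end{equation}
is a highest weight vector and generates $\cV_\lambda$. In this model $\pi_\lambda$ is unitary and extends holomorphically to $\SO(n,\CC)$.

We split $\lambda=\alpha+\beta$ into two dominant weights by
\begin{equation}\label{eq:split}
 \beta_j\coloneqq\sign(\lambda_j)\min\{|\lambda_j|,r\}.
\end{equation}
Then $d=|\alpha|+|\beta|$ and $\cV_\lambda\subset\cV_\alpha\otimes\cV_\beta$. By \eqref{eq:highest}, $\cV_\beta\subset\Lambda(\CC^n)^{\otimes r}$. Finally, set
\[
 h(d)\coloneqq\min\{d,n\}\log(n+d).
\]

\begin{lemma}\label{lem:shape}
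If $\lambda\in\cC_r$, then $|\lambda_{r+1}|\le r$, so $\alpha$ has at most $r$ nonzero entries. Moreover,
\[
 \sum_{\lambda\in\cC_r,\ |\lambda|=d}\dim\cV_\lambda\le e^{4r\,h(d)}.
\]
\end{lemma}

\begin{proof}
A constituent of $\Sym(\CC^n)^{\otimes r}$ is a space of polynomials in $r$ vectors. Evaluation at a suitable real $r$-tuple is a nonzero functional on it, invariant under a copy of $\SO(n-r)$. By the interlacing rule for restriction, passing from $\SO(j)$ to $\SO(j-1)$ lowers the number of nonzero entries of a highest weight by at most one. Hence the constituent has at most $r$ nonzero entries. Tensoring with $\Lambda(\CC^n)^{\otimes r}$ adds a weight of that representation to the highest weight. Such weights have entries in $[-r,r]$, which proves the first claim.

For $d\le n$, the sum is at most $n^d$, since all its representations occur in $(\CC^n)^{\otimes d}$. Let $d>n$. We have $\dim\cV_\beta\le2^{rn}$. If $j_c\le r$ are the numbers associated with $\alpha$, then $\prod_c\det(z_i^Tw_j)_{i,j\le j_c}$ generates a copy of $\cV_\alpha$ among the polynomials of degree at most $d$ in $w_1,\ldots,w_r\in\R^n$. Thus $\dim\cV_\alpha\le(d+1)^{rn}$. There are at most $(2d+1)^n$ choices of $\lambda$, so the sum is at most $(2d+2)^{(r+1)n}\le(n+d)^{4rn}$.
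\end{proof}

\subsection{Coherent vectors}

Fix $\lambda$ of degree $d\ge1$ and write $\pi=\pi_\lambda$. A \emph{coherent vector} is a nonzero multiple of the image of \eqref{eq:highest} under an element of $\SO(n,\CC)$. Its \emph{moment} is the real skew-symmetric matrix $\xi(\psi)$ defined by
\[
 \frac{\langle\psi,d\pi(\ii Y)\psi\rangle}{\|\psi\|^2}=\frac12\tr\bigl(Y^T\xi(\psi)\bigr)
 \qquad\text{for all real }Y=-Y^T.
\]
For $Y=u\wedge v$, the right-hand side is $u^T\xi(\psi)v$.

\begin{lemma}\label{lem:coherent}
Let $\psi$ be coherent.
\begin{enumerate}
\item[\textup{(i)}] $\xi(\psi)=\sum_j|\lambda_j|\,x_j\wedge y_j$ for some orthonormal $x_1,y_1,\ldots,x_m,y_m\in\R^n$.
\item[\textup{(ii)}] $\|\xi(\pi(g)\psi)-\xi(\psi)\|_1\le4d\,\|g-I\|_{\op}$ for $g\in\SO(n,\CC)$.
\item[\textup{(iii)}] If $Y$ is real and skew-symmetric, $\|Y\|_{\op}\le1$, and $-1\le t\le1$, then
\[
 \|\pi(e^{\ii tY})\psi\|\le\|\psi\|\exp\Bigl(\frac t2\tr\bigl(Y^T\xi(\psi)\bigr)+2dt^2\Bigr).
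\]
\end{enumerate}
\end{lemma}

\begin{proof}
The group $\SO(n,\CC)$ preserves the relations $z_i^Tz_j=0$. By Gram--Schmidt, $\psi$ is therefore a multiple of a tensor \eqref{eq:highest} built from orthonormal vectors $z_j$ that satisfy these relations. Writing $z_j=(x_j-\ii y_j)/\sqrt2$ gives a real orthonormal system. Let $\mathcal Z_c\coloneqq\operatorname{span}(z_1,\ldots,z_{j_c})$. The Leibniz rule yields
\[
 \frac{\langle\psi,d\pi(X)\psi\rangle}{\|\psi\|^2}=\tr(X\Gamma),\qquad
 \Gamma\coloneqq\sum_cP_{\mathcal Z_c}=\sum_j|\lambda_j|z_jz_j^*.
\]
Hence $\xi(\psi)$ is twice the entrywise imaginary part of $\Gamma$, which proves (i).

The subspaces associated with $\pi(g)\psi$ are $g\mathcal Z_c$. Each unit vector of $\mathcal Z_c$ is within $\|g-I\|_{\op}$ of $g\mathcal Z_c$, and the two spaces have the same dimension. Thus $P_{g\mathcal Z_c}-P_{\mathcal Z_c}$ has norm at most $\|g-I\|_{\op}$ and rank at most $2j_c$. Since $\sum_cj_c=d$, this proves (ii).

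For (iii), put $\psi_t\coloneqq\pi(e^{\ii tY})\psi$. The derivative of $\log\|\psi_t\|$ is $\frac12\tr(Y^T\xi(\psi_t))$. By (ii) and $\|e^{\ii tY}-I\|_{\op}\le2|t|$, it differs from its value at zero by at most $4d|t|$. Integration finishes the proof.
\end{proof}

Coherent vectors span $\cV_\lambda$, so
\[
 \|f\|_{\coh}\coloneqq\inf\Bigl\{\sum_j\|\psi_j\|:f=\sum_j\psi_j,\ \psi_j\text{ coherent}\Bigr\}
\]
is an $\SO(n)$-invariant norm. It agrees with the Euclidean norm on coherent vectors. It allows us to test an averaging operator on coherent vectors alone, without losing a factor of the dimension.

\begin{lemma}\label{lem:test}
If $B=\E\pi(U)$ for a random $U\in\SO(n)$, then
\[
 \|B\|_{\op}^2\le\sup\{\|B\psi\|_{\coh}:\psi\text{ coherent},\ \|\psi\|=1\}.
\]
\end{lemma}

\begin{proof}
The supremum bounds the norm of $B$ induced by $\|\cdot\|_{\coh}$. The induced norm of $B^*=\E\pi(U^{-1})$ is at most one. Finally, $\|B\|_{\op}^2$ is an eigenvalue of $B^*B$, so it is at most any induced norm of $B^*B$.
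\end{proof}

\section{Proof of the criterion}\label{sec:criterion}

\subsection{Reduction to power sums}

We first show that, for any $1\le\ell<n$, exactness is equivalent to
\begin{equation}\label{eq:power}
 \E\tr(P_{\cS}X)^j=\E\tr(P_{\cS_G}X)^j
 \qquad\text{for all real symmetric }X\text{ and all }j\ge1.
\end{equation}
For small $t$ and $K=(I-tX)^{-1}$, equation \eqref{eq:schur} gives
\begin{equation}\label{eq:series}
 \|E_{\cS}\|_F^2=n-\ell+\sum_{j\ge1}t^j\tr(P_{\cS^\perp}X)^j.
\end{equation}
Thus exactness implies \eqref{eq:power} for the orthogonal complements. The converse follows from \eqref{eq:schur} by polynomial approximation of $1/x$. In the same way, \eqref{eq:power} holds if and only if $\E\log\det(Q^TKQ)$ has its Gaussian value for every $K\succ0$. Jacobi's identity
\[
 \det(Q^TKQ)=\det K\,\det(Q_\perp^TK^{-1}Q_\perp)
\]
then shows that \eqref{eq:power} holds for $\cS$ if and only if it holds for $\cS^\perp$. This proves the claim, and shows that complements of exact sketches are exact.

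Clearly (a) implies (b). Conversely, fix an invertible $A$. The mean error on $AV^T$ is continuous in $V\in O(n)$, and its Haar average is the Gaussian mean. Under (b) it never exceeds this average, so it is constant. This gives (a).

\subsection{Which harmonics does the error detect?}

Let $\ell\le n/2$, and let $C_\kappa$ be the zonal polynomials. We use three classical facts.

First, $H_\kappa$ is the irreducible $O(n)$-module labelled by $2\kappa$, and these modules are pairwise inequivalent. For fixed $\mathcal T\in\Gr(\ell,n)$, let $y_1,\ldots,y_\ell$ be the squared cosines of the principal angles between $\cS$ and $\mathcal T$. Then $H_\kappa$ contains a function $J_\kappa$ equal to $C_\kappa(y)$ plus a symmetric polynomial of lower degree \cite{jc,bcn}.

Second, for symmetric $X$,
\begin{equation}\label{eq:contain}
 \bigl(\cS\mapsto C_\kappa(Q^TXQ)\bigr)\in\bigoplus_{\sigma\subseteq\kappa}H_\sigma .
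\end{equation}
Indeed, the polynomial $P\mapsto C_\kappa(PX)$ on symmetric matrices belongs to the irreducible $GL(n)$-module labelled by $2\kappa$ \cite[Chapter~7]{muirhead}. By the decomposition of tensors into traceless parts \cite[Chapter~V]{weyl}, the labels of its $O(n)$-constituents are contained in $2\kappa$.

Third, for $\|Y\|_{\op}<1$ one has \cite[Section~7.3]{muirhead}
\[
 \det(I-Y)^{-a}=\sum_\kappa\frac{(a)_\kappa}{|\kappa|!}C_\kappa(Y),\qquad
 (a)_\kappa=\prod_{i}\prod_{j=1}^{\kappa_i}\Bigl(a+j-1-\frac{i-1}2\Bigr).
\]
The factors that vanish at $a=0$ are those with $(i,j)=(1,1),(3,2),(5,3),\ldots$. So for nonempty $\kappa$, the zero of $(a)_\kappa$ is simple exactly when $\kappa_3\le1$. Differentiating at $a=0$ gives
\begin{equation}\label{eq:selection}
 \tr Y^j=\sum_{|\kappa|=j,\ \kappa_3\le1}b_\kappa C_\kappa(Y),\qquad\text{with every }b_\kappa\ne0.
\end{equation}

Taking $X=P_{\mathcal T}$ in \eqref{eq:power} matches all moments of the squared cosine in (c). Hence (a) implies (c). Next assume (c). The span of the functions $\sum_iy_i^j$, over all $j$ and $\mathcal T$, is $O(n)$-invariant, and each of its members has its Gaussian mean. If $|\kappa|=j$ and $\kappa_3\le1$, then \eqref{eq:selection} shows that $\sum_iy_i^j$ has the nonzero component $b_\kappa J_\kappa$ in $H_\kappa$. Since the modules are irreducible and inequivalent, the span contains $H_\kappa$. This proves (d). Finally, the condition $\kappa_3\le1$ passes to subpartitions, so (d), \eqref{eq:contain}, and \eqref{eq:selection} imply \eqref{eq:power}.

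If $\ell\le2$, then (d) determines the mean of every polynomial, and the law is $\nu$. If $\ell\ge3$, then for small $t\ne0$ the measure $(1+tJ_{(2,2,2)})\nu$ is a different probability law satisfying (d). This completes the proof of Theorem~\ref{thm:criterion}.\qed

\section{Construction of a fast exact sketch}\label{sec:construction}

Fix $r\ge1$. In this section $n\ge(2r)^{C}$ for a sufficiently large absolute constant $C$, and ``$n$ is large'' refers to this assumption. Set
\[
 a\coloneqq\frac1{8r^3},\qquad\zeta\coloneqq\frac a{64},\qquad
 s\coloneqq\Bigl\lfloor\frac{c_0\zeta^2n}{\log^4n}\Bigr\rfloor,
\]
where $c_0>0$ is a small absolute constant. We use the following concentration inequality \cite[Theorem~6.10]{blm}. If $f$ is convex and $b$-Lipschitz on $\R^n$, then at independent uniform signs,
\begin{equation}\label{eq:convex}
 \Pr\{f>\E f+t\}\le e^{-t^2/(8b^2)}.
\end{equation}

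\subsection{Fast planes that detect a skew-symmetric matrix}

Let $\Phi$ be the orthonormal discrete cosine transform. Its entries are at most $\sqrt{2/n}$ in modulus, and it can be applied in $O(n\log n)$ operations. Let $D_0,D_1,D_2$ be independent diagonal matrices of uniform signs, and put $T\coloneqq\Phi^TD_0\Phi$. The estimate of Rudelson and Vershynin for Rademacher sums of rank-one matrices with bounded entries \cite[Section~3]{rv}, applied to the rows of $\sqrt n\,\Phi$, states that
\[
 \E\max_{|I|\le2s}\|T_{II}\|_{\op}\le C\sqrt{s/n}\,\log^2n.
\]
The maximum is a convex function of the signs with Lipschitz constant at most $2\sqrt{s/n}$. If $c_0$ is small, \eqref{eq:convex} therefore gives
\begin{equation}\label{eq:rip}
 \max_{|I|\le2s}\|T_{II}\|_{\op}\le\zeta
\end{equation}
with probability at least $1-1/(2n)$. The matrix $D_0$ is the first part of the seed. We fix it so that \eqref{eq:rip} holds, and define $W_0\coloneqq\Phi D_2TD_1$.

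\begin{lemma}\label{lem:spread}
For each unit $x\in\R^n$, with probability at least $1-2e^{-\zeta^4s/128}$,
\[
 \|(W_0x)_I\|\le4\zeta\qquad\text{for all }|I|\le\zeta^4n/2.
\]
\end{lemma}

\begin{proof}
Let $B_\infty\coloneqq[-1,1]^n$. Suppose that $O$ is orthogonal, $\|z\|\le1$, $\|z\|_\infty\le b$, and $\sum_jO_{ij}^2z_j^2\le\sigma^2$ for all $i$. For a random sign diagonal $D$, the vector $y=ODz$ has $\E\sum_iy_i^4\le3\sigma^2$. Since $(|y_i|-t)_+\le y_i^2/(4t)$, we get $\E\dist(y,tB_\infty)\le\sigma/(2t)$. The distance is convex and $b$-Lipschitz in the signs, so
\begin{equation}\label{eq:cube}
 \Pr\{\dist(ODz,(\sigma/\zeta)B_\infty)>\zeta\}\le e^{-\zeta^2/(32b^2)}.
\end{equation}

Write $x=x'+x''$, where $x'$ carries the $s$ largest coordinates in modulus. By \eqref{eq:rip}, any $s$ coordinates of $TD_1x'$ have norm at most $\zeta$. Hence $TD_1x'$ is within $\zeta$ of $\zeta s^{-1/2}B_\infty$. Apply \eqref{eq:cube} to $O=T$ and $z=x''$, with $\sigma=b=s^{-1/2}$. Except with probability $e^{-\zeta^2s/32}$, the vector $TD_1x$ is then within $2\zeta$ of $2\zeta^{-1}s^{-1/2}B_\infty$.

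Let $z$ be the nearest point of this cube, so that $\|z\|\le1$. Apply \eqref{eq:cube} again, with $O=\Phi$, $\sigma=\sqrt{2/n}$, and $b=2\zeta^{-1}s^{-1/2}$. Except with a further probability $e^{-\zeta^4s/128}$, the vector $W_0x$ is within $3\zeta$ of $\zeta^{-1}\sqrt{2/n}\,B_\infty$. A point of the last cube has norm at most $\zeta$ on any $\zeta^4n/2$ coordinates.
\end{proof}

Let $W$ be $W_0$ with its rows permuted uniformly at random, and let $u_i^T,v_i^T$ be rows $2i-1,2i$ of $W$. We call $(u_i,v_i)$, $1\le i\le m$, the \emph{planes} of $W$. The simultaneous rotation
\[
 R_W(\theta)\coloneqq\prod_{i=1}^m\exp(\theta_i\,u_i\wedge v_i)
\]
is a block diagonal matrix conjugated by $W$, so it can be applied in $O(n\log n)$ operations.

Call a matrix $\xi$ \emph{admissible} if $\xi=\sum_{j\le m}a_j\,x_j\wedge y_j$, where the vectors $x_j,y_j$ are orthonormal, $a_j\ge0$, $\sum_ja_j\le1$, and $a_1\ge a$.

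\begin{lemma}\label{lem:planes}
There is $\eta\in[(2r)^{-C},1]$, depending only on $r$, with the following property. For each admissible $\xi$, with probability at least $1-e^{-\eta n/\log^4n}$, at least $\eta n$ planes of $W$ satisfy $|u_i^T\xi v_i|\ge\eta/n$.
\end{lemma}

\begin{proof}
Except with probability $2ne^{-\zeta^4s/128}$, all the vectors $x_j'=W_0x_j$ and $y_j'=W_0y_j$ satisfy the conclusion of Lemma~\ref{lem:spread}. Condition on such a $W_0$, and put
\[
 \xi'\coloneqq W_0\xi W_0^T,\qquad w_i\coloneqq\sum_ja_j\bigl((x_j')_i^2+(y_j')_i^2\bigr).
\]
Then $\sum_iw_i\le2$, and $|\xi'_{ii'}|\le\sqrt{w_iw_{i'}}$ by Cauchy--Schwarz. The set $I\coloneqq\{i:w_i>4/(\zeta^4n)\}$ has at most $\zeta^4n/2$ elements. Hence the rows of $\xi'$ in $I$ have total Frobenius norm at most $8\zeta$, and so do the columns in $I$.

Deleting these rows and columns leaves a matrix of Frobenius norm at least $\sqrt2a-16\zeta\ge a$, with entries at most $4/(\zeta^4n)$ in modulus. Entries of modulus below $a/(2n)$ contribute at most $a^2/4$ to the squared norm. So at least $\gamma n^2$ entries have modulus at least $a/(2n)$, where $\gamma\coloneqq a^2\zeta^8/32$.

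The numbers $u_i^T\xi v_i$ are the entries of $\xi'$ along a uniform random matching. The count of large ones has mean at least $\gamma m\ge\gamma n/3$, and a transposition changes it by at most two. By the martingale inequality for random permutations \cite{maurey}, it is at least $\gamma n/6$ except with probability $e^{-\gamma^2n/288}$. Since $n$ is large, the claim follows with $\eta$ a small absolute multiple of $\gamma^2$.
\end{proof}

For representations of very high degree, no fixed failure probability is small enough. We therefore need a list of planes that always works. The admissible matrices of rank at most $2r$ are described by $(2n+1)r$ bounded parameters. They have an $\eta/(4n)$-net in operator norm of size at most $e^{Crn\log n}$. Draw
\[
 M\coloneqq\lceil C'r\eta^{-1}\log^5n\rceil
\]
independent copies $W_1,\ldots,W_M$ of $W$, where $C'$ is a large absolute constant. By a union bound, with probability at least $1-1/(2n)$ each point of the net satisfies the conclusion of Lemma~\ref{lem:planes} for some copy. In that case,
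\begin{equation}\label{eq:list}
 \begin{gathered}
 \text{for every admissible $\xi$ of rank at most $2r$, at least $\eta n$ of the}\\
 \text{planes $(u,v)$ of $W_1,\ldots,W_M$ satisfy $|u^T\xi v|\ge3\eta/(4n)$.}
 \end{gathered}
\end{equation}
These copies are the rest of the seed. We fix them so that \eqref{eq:list} holds.

\subsection{Fourier decay of one round}

A \emph{round} is the product of three independent random matrices.
\begin{enumerate}
\item[(1)] The first consists of $n\lceil\log n\rceil$ steps of Kac's walk. Each step rotates a uniformly chosen coordinate plane by a uniform angle.
\item[(2)] The second is a product of $\lceil\log^5n\rceil$ independent matrices $R_W(\theta)$. Each has a fresh $W$, and $\theta$ is uniform on $[0,2\pi]^m$.
\item[(3)] The third is $R_{W_1}(\theta^{(1)})\cdots R_{W_M}(\theta^{(M)})$. All its angles are independent and uniform on $[-n^{-4},n^{-4}]$.
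\end{enumerate}
A round can be generated and applied in $(2r)^Cn\log^6n$ operations.

\begin{proposition}\label{prop:decay}
There is $\eta'\ge(2r)^{-C}$ such that one round $U$ satisfies
\[
 \|\E\pi_\lambda(U)\|_{\op}\le e^{-\eta'h(|\lambda|)}\qquad\text{for every }\lambda\in\cC_r.
\]
\end{proposition}

\begin{proof}
Write $\pi=\pi_\lambda$, assume $d=|\lambda|\ge1$, and split $\lambda=\alpha+\beta$ as in \eqref{eq:split}. The operator $\E\pi(U)$ is a product of three contractions, so it suffices to bound one of them. Note that $|\beta|\le rn/2$. Also, if $|\alpha|>d/(8r^2)$, then $\lambda_1\ge|\alpha|/r\ge ad$ by Lemma~\ref{lem:shape}. In that case $\xi(\psi)/d$ is admissible for every coherent $\psi$, by Lemma~\ref{lem:coherent}(i).

\medskip\noindent
\emph{Case 1: $|\alpha|\le d/(8r^2)$.}
We use Kac's walk and work on the larger space $(\CC^n)^{\otimes|\alpha|}\otimes\cV_\beta$. One step acts as the average over $i<j$ of the orthogonal projectors $\Pi_{ij}$ onto the vectors fixed by all rotations of the coordinate plane $(i,j)$.

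Let $L_{ij}\coloneqq d\pi_\beta(\ii\,e_i\wedge e_j)$. This operator is Hermitian, and its norm is at most $r$ because $\cV_\beta\subset\Lambda(\CC^n)^{\otimes r}$. The Casimir operator $\sum_{i<j}L_{ij}^2$ is the scalar
\[
 \sum_{j=1}^m|\beta_j|(|\beta_j|+n-2j)\ge\sum_{j=1}^m|\beta_j|(n+1-2j)\ge\frac{n|\beta|}2,
\]
where the last step is Chebyshev's sum inequality.

Let $N_{ij}$ project $(\CC^n)^{\otimes|\alpha|}$ onto the span of the basis tensors with no index equal to $i$ or $j$. The range of $N_{ij}\otimes I$ is invariant under rotations of the plane $(i,j)$, and there they act only on $\cV_\beta$. Therefore
\[
 I-\Pi_{ij}\succeq r^{-2}N_{ij}\otimes L_{ij}^2.
\]
The $N_{ij}$ are simultaneously diagonal, and each basis tensor is annihilated by at most $n|\alpha|$ of them. Summing and using $|\beta|\ge7d/8$ gives
\[
 \sum_{i<j}(I-\Pi_{ij})\succeq r^{-2}\Bigl(\frac{n|\beta|}2-n|\alpha|r^2\Bigr)I\succeq\frac{nd}{4r^2}I.
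\]
The operator of one step is positive semidefinite, so its norm is at most $1-d/(2r^2n)$. Here $d\le8|\beta|/7\le rn$, and so $\log(n+d)\le2\log n$. The operator of the first factor thus has norm at most $e^{-h(d)/(4r^2)}$.

\medskip\noindent
\emph{Case 2: $|\alpha|>d/(8r^2)$ and $d\le n^{12}$.}
We use the second factor. For fixed $W$, let $\Pi_W\coloneqq\E_\theta\pi(R_W(\theta))$. If $Y$ is a real combination of the matrices $u_i\wedge v_i$, then invariance of the uniform angles gives $\Pi_W\,d\pi(Y)=0$. Hence $\Pi_W\pi(e^{\ii tY})=\Pi_W$, and every coherent unit vector $\psi$ satisfies
\begin{equation}\label{eq:kn}
 \|\Pi_W\psi\|_{\coh}=\|\Pi_W\pi(e^{\ii tY})\psi\|_{\coh}\le\|\pi(e^{\ii tY})\psi\|.
\end{equation}
Choose $Y\coloneqq\sum_i\sign(u_i^T\xi(\psi)v_i)\,u_i\wedge v_i$, so that $\|Y\|_{\op}\le1$. On the event of Lemma~\ref{lem:planes} for $\xi(\psi)/d$,
\[
 \tfrac12\tr\bigl(Y^T\xi(\psi)\bigr)=\sum_i|u_i^T\xi(\psi)v_i|\ge\eta^2d.
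\]
With $t=-\eta^2/4$, Lemma~\ref{lem:coherent}(iii) bounds \eqref{eq:kn} by $e^{-cd}$, where $c\coloneqq\eta^4/8$. Off this event we use $\|\Pi_W\psi\|_{\coh}\le1$. Put $n'\coloneqq n/\log^4n$ and $d'\coloneqq\min\{d,n'\}$. Since $n$ is large,
\[
 \|\E_W\Pi_W\psi\|_{\coh}\le e^{-cd}+e^{-cn'}
 \le e^{-cd'/2}\bigl(e^{-c/2}+e^{-cn'/2}\bigr)\le e^{-cd'/2}.
\]
Lemma~\ref{lem:test} gives $\|\E_W\Pi_W\|_{\op}\le e^{-cd'/4}$. Finally, $d'\log^5n\ge\min\{d,n\}\log n\ge h(d)/13$. The operator of the second factor thus has norm at most $e^{-c\,h(d)/52}$.

\medskip\noindent
\emph{Case 3: $|\alpha|>d/(8r^2)$ and $d>n^{12}$.}
Write the third factor as $g_N\cdots g_1$, where $g_j=\exp(\theta_j\,u_j\wedge v_j)$ and $N=Mm\le n^2$. Put $\theta_0\coloneqq n^{-4}$ and fix a coherent unit vector $\psi$. Since $|\lambda_{r+1}|\le r$, the matrix $\xi(\psi)/d$ is within $r/d$ in operator norm of an admissible matrix of rank at most $2r$. By \eqref{eq:list}, there are at least $\eta n$ indices $j$, which we call \emph{active}, and signs $\epsilon_j$ such that
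\[
 \epsilon_j\,u_j^T\xi(\psi)v_j\ge\frac{3\eta d}{4n}-r.
\]

The vector $\pi(g_N\cdots g_1)\psi$ is an entire function of the angles. For each active $j$, Cauchy's theorem lets us replace the interval $[-\theta_0,\theta_0]$ by the two segments that join $-\theta_0$ to $\theta_0$ through $-\ii\epsilon_j\theta_0$. On the resulting product of paths, $\|g_j-I\|_{\op}\le2\theta_0$ for all $j$. By Lemma~\ref{lem:coherent}(ii), the moments of all the vectors $\psi_j\coloneqq\pi(g_j\cdots g_1)\psi$ stay within $8d\theta_0N\le8d/n^2$ of $\xi(\psi)$. As $n$ is large, every active $j$ therefore satisfies
\[
 \epsilon_j\,u_j^T\xi(\psi_{j-1})v_j\ge\frac{\eta d}{2n},
\]
whatever the values of the earlier angles.

The real part of an angle does not affect norms. Thus $\|\psi_j\|=\|\psi_{j-1}\|$ for inactive $j$. For active $j$, Lemma~\ref{lem:coherent}(iii) and $\theta_0\le\eta/(8n)$ give
\[
 \|\psi_j\|\le\|\psi_{j-1}\|\exp\Bigl(-\frac{\eta d}{4n}|\operatorname{Im}\theta_j|\Bigr).
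\]
Since $\psi_N$ is coherent, $\|\psi_N\|_{\coh}$ is at most the product of these exponentials. The integral of each one against $|d\theta_j|/(2\theta_0)$ is at most
\[
 \frac{\sqrt2}{\theta_0}\int_0^\infty e^{-\eta dt/(4n)}\,dt=\frac{4\sqrt2\,n^5}{\eta d}\le\frac{n^6}d\le d^{-1/2}.
\]
Hence $\|\E\pi(g_N\cdots g_1)\psi\|_{\coh}\le d^{-\eta n/2}$. By Lemma~\ref{lem:test}, the operator of the third factor has norm at most $d^{-\eta n/4}\le e^{-\eta h(d)/8}$.
\end{proof}

\subsection{From Fourier decay to exact agreement}

\begin{lemma}\label{lem:reweight}
Let $0<\varepsilon\le1/2$, let $\mu$ be a probability law on $\SO(n)$, and put $\widehat\mu_\lambda\coloneqq\int\pi_\lambda\,d\mu$. Suppose that
\begin{equation}\label{eq:summable}
 \sum_{\lambda\in\cC_{2r},\ \lambda\ne0}(\dim\cV_\lambda)^2\,\|\widehat\mu_\lambda\|_{\op}\le\varepsilon/3.
\end{equation}
Then there is a continuous real function $q$ with $|q-1|\le\varepsilon/2$ such that
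\[
 \int fq\,d\mu=\int f\,dU\qquad\text{for all }f\in\cA_r.
\]
In particular, $q\mu$ is a probability law.
\end{lemma}

\begin{proof}
We work in the Fourier algebra of $\SO(n)$, with norm
\[
 \|f\|_{\mathrm A}\coloneqq\sum_\lambda\dim\cV_\lambda\,\Bigl\|\int f\pi_\lambda\,dU\Bigr\|_1.
\]
It is a Banach algebra under pointwise multiplication, and $\|f\|_\infty\le\|f\|_{\mathrm A}$ \cite{eymard}. Define
\[
 w(U)\coloneqq\sum_{\lambda\in\cC_{2r},\ \lambda\ne0}\dim\cV_\lambda\,\tr\bigl(\widehat\mu_\lambda\pi_\lambda(U)^*\bigr).
\]
By \eqref{eq:summable} and Schur orthogonality, $\|w\|_{\mathrm A}\le\varepsilon/3$ and $\int f\,d\mu=\int f(1+w)\,dU$ for $f\in\cA_{2r}$.

Let $\Pi$ delete the Fourier coefficients outside $\cC_r$. This is a contraction of the Fourier algebra, and its range lies in $\cA_r$ because $\cC_r$ is closed under duals. A Neumann series gives a solution of
\[
 q+\Pi(wq)=1,\qquad\text{with }q=\Pi q\text{ and }\|q-1\|_{\mathrm A}\le\varepsilon/2.
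\]
If $f\in\cA_r$, then $fq\in\cA_{2r}$, and so
\[
 \int fq\,d\mu=\int f\,(q+wq)\,dU=\int f\,\Pi(q+wq)\,dU=\int f\,dU.
\]
Since $\cA_r$ is closed under conjugation, we may replace $q$ by its real part.
\end{proof}

\section{Consequences for the randomized SVD}\label{sec:consequences}

We now prove Theorem~\ref{thm:fast} and Corollary~\ref{cor:sample}. We run Section~\ref{sec:construction} with $4r$ in place of $r$. If $n$ is not large in the sense of that section, then $n$ is bounded by a fixed power of $2r$, and a dense Haar matrix meets the cost bound. It also satisfies \eqref{eq:design} below, which is all that the rest of the proof of the theorem uses.

Otherwise, the seed satisfies \eqref{eq:rip} and \eqref{eq:list} with probability at least $1-1/n$. Fix such a seed. Put $b\coloneqq2+\log(3/\varepsilon)/\log n$, and let $\mu$ be the law of a product of $\lceil(32r+b)/\eta'\rceil$ independent rounds. The cost is $(2r)^Cn\log^5n\log(n/\varepsilon)$. By Lemma~\ref{lem:shape} and Proposition~\ref{prop:decay},
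\[
 \sum_{\lambda\in\cC_{4r},\ \lambda\ne0}(\dim\cV_\lambda)^2\|\widehat\mu_\lambda\|_{\op}
 \le\sum_{d\ge1}e^{-b\,h(d)}\le\sum_{d\ge1}(n+d)^{-b}\le n^{1-b}\le\varepsilon/3.
\]
Lemma~\ref{lem:reweight}, with $2r$ in place of $r$, gives a density $q$ with $|q-1|\le\varepsilon/2$. Reweight the joint law of the signs, permutations, planes, and angles by $q(U)$. The matrix $U$ keeps its short factorization, and
\begin{equation}\label{eq:design}
 \E f(U)=\int f\,dU\qquad\text{for all }f\in\cA_{2r}.
\end{equation}
For Theorem~\ref{thm:fast} we take $\varepsilon=1/2$. Let $Q$ be the first $\ell$ columns of $U$ and $Q_\perp$ the remaining columns. Under Haar measure, the range of $Q$ has the law of $\cS_G$.

\subsection{Means and moments}

Apply Lemma~\ref{lem:observables}(ii) with $Y=A^TA+tI$, $t>0$. By \eqref{eq:design}, the matrix
\[
 AQ\,(Q^TA^TAQ+tI)^{-1}Q^TA^T
\]
has its Haar mean. It has norm at most one and tends to $P_{A\cS}$ as $t\downarrow0$. Hence $\E P_{A\cS}=\E P_{A\cS_G}$. Since $\|E_{\cS}\|_F^2=\tr A^T(I-P_{A\cS})A$, this proves part (i).

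For part (ii), we may assume $K\succ0$. By \eqref{eq:schur} and Lemma~\ref{lem:observables}(iii), applied to $Q_\perp$ and $X=K^{-1}$, each function $\tr\varphi_j(E_{\cS}^TE_{\cS})$ lies in $\cA_2$. Their product lies in $\cA_{2r}$, and \eqref{eq:design} applies.

\paragraph{Other algorithms.}
Part (i) applies to every method whose error is affine in a sketched projector. Using the input $(AA^T)^jA$ shows that subspace iteration has the Gaussian mean squared error after every number $j$ of steps. The Nystr\"om approximation $K^{1/2}P_{K^{1/2}\cS}K^{1/2}$ has the Gaussian mean as a matrix. The rate $\lambda_{\min}(\E P_{B^T\cS})$ of sketch-and-project for a system with matrix $B$ \cite{gr} also equals the Gaussian rate.

\subsection{The spectral norm}

To prove part (iii), we approximate a step function by a rational function, in the manner of Newman \cite{newman}. Let $J\coloneqq\lceil\log_2(3/\delta)\rceil$ and $L\coloneqq\lceil\log(2n/\delta)\rceil$, and set
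\[
 \omega(y)\coloneqq\prod_{j=0}^J(y+2^{-j}),\qquad
 y\coloneqq\frac{(1+\delta)t^2-x}{(1+\delta)t^2+x},\qquad
 f(x)\coloneqq\frac{\omega(y)^{2L}}{\omega(y)^{2L}+\omega(-y)^{2L}}.
\]
The rational function $f$ takes values in $[0,1]$ on the extended real line. Its degree is at most $2L(J+1)\le r$.

For $y\in[\delta/3,1]$, every factor of $|\omega(-y)/\omega(y)|$ is at most one, and some factor is at most $1/3$. It follows that $f\ge1-\delta/(2n)$ on $[0,t^2]$ and $f\le\delta/(2n)$ on $[(1+\delta)^2t^2,\infty)$. Consequently,
\begin{equation}\label{eq:sandwich}
 \mathbf 1\{\|E_{\cS}\|_{\op}\le t\}-\frac\delta2
 \le\det f(E_{\cS}^TE_{\cS})
 \le\mathbf 1\{\|E_{\cS}\|_{\op}\le(1+\delta)t\}+\frac\delta2 .
\end{equation}

We claim that the middle term has its Gaussian mean. Again we may assume $K\succ0$. The function $f(1/x)$ is a product of at most $r$ factors $(c_1x+c_2)/(x-z)$ with $z\notin\R$. By \eqref{eq:schur}, the middle term is $f(0)^\ell$ times a product of at most $r$ ratios
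\[
 \frac{\det\bigl(Q_\perp^T(c_1K^{-1}+c_2I)Q_\perp\bigr)}{\det\bigl(Q_\perp^T(K^{-1}-zI)Q_\perp\bigr)}.
\]
One of the matrices $\pm\ii(K^{-1}-zI)$ has positive definite Hermitian part. Each ratio therefore lies in $\cA_2$ by Lemma~\ref{lem:observables}(i), and \eqref{eq:design} proves the claim. Taking expectations in \eqref{eq:sandwich} for $\cS$ and for $\cS_G$ gives both inequalities in part (iii). This completes the proof of Theorem~\ref{thm:fast}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Use the law $\mu$ without reweighting. Since $|q-1|\le\varepsilon/2$, we have $(1-\varepsilon)q\mu\le\mu\le(1+\varepsilon)q\mu$. Apply these inequalities to $\|E_{\cS}\|_F^{2j}$ and to the events in part (iii).
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Does Gaussian behavior on a few vectors suffice?}

Let $2\le\ell\le n/2$, let $\kappa=(1,\ldots,1)$ have $\ell$ parts, and consider the sketch law $(1+tJ_\kappa)\nu$ for small $t\ne0$. Fix vectors $x_1,\ldots,x_{\ell-1}$. A function of their sketched Gram matrix $(x_i^TP_{\cS}x_j)$ is invariant under a copy of $\SO(n-\ell+1)$. By the interlacing rule, $H_\kappa$ has no nonzero vector with this invariance, so the function is orthogonal to $J_\kappa$. Thus the sketched Gram matrix of any $\ell-1$ vectors has exactly the same law as for $\cS_G$. The sketch nevertheless violates Theorem~\ref{thm:criterion}(d), and so it is worse than Gaussian on some input. The exterior algebra in the definition of $\cC_r$ accounts for these harmonics, and Proposition~\ref{prop:decay} handles them at a cost independent of $\ell$.

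\subsection{Can the whole error distribution be matched exactly?}

Suppose that all moments of $\|E_{\cS}\|_F^2$ have their Gaussian values on every input. The error is bounded on each input, so its law agrees as well. Letting $t\to0$ in \eqref{eq:series} shows that $\tr(P_{\cS}X)$ and $\tr(P_{\cS_G}X)$ have the same law for every symmetric $X$. By Cram\'er--Wold, $\cS$ is uniform, and a smooth parametrization of it needs $\ell(n-\ell)$ real parameters. Hence the cost in Theorem~\ref{thm:fast}(ii) must depend on $r$.

Our constants are large, and we do not claim that the construction is competitive at practical sizes. We leave open whether $O(n\log n)$ operations suffice for an exact sketch of every width, and whether an exact law can itself be sampled in nearly linear time.

\end{document}
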